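# A Tight Limit on Avoiding Monopolization via Spectrum Subsidies under Square-Root Utility and Full Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merwaday et al. proposed a game in which a government subsidizes wireless providers in return for serving outside customers, and argued that such subsidies let small providers compete with large ones. We determine exactly how low a market concentration the subsidy can guarantee. We keep their square-root utility and linear signal quality, and allow any number of providers and regions and unequal initial cash. We require full coverage: each provider's offer must have nonnegative net utility in every region.

We give an explicit share vector $\sigma^*$ that depends only on the initial cash and the subsidy budget. We construct markets in which, for every division of the subsidy and every penalty function, every pure or mixed equilibrium is at least as concentrated as $\sigma^*$, up to an arbitrarily small error. Conversely, under suitable unconditional grants every market has a pure equilibrium, and the shares in every pure equilibrium are majorized by $\sigma^*$. For an entrant without cash facing one incumbent with cash $E$, guaranteeing a share $\tau\le 1/2$ costs exactly $E\tau^3(2-\tau)/[(1-\tau)^3(1+\tau)]$. The previously solved case of equal populations gives a cost of order $E\tau^4$.

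**Index Terms:** lower bound, majorization, market concentration, noncooperative game, spectrum subsidy.

## I. Introduction

Building a wireless network takes capital, and providers that have more of it can offer better service and attract more subscribers. Regulators therefore look for ways to keep smaller providers in the market. One proposal is the spectrum subsidy of Merwaday, Yuksel, Quint, Güvenç, Saad and Kapucu [1]. The government advances money to the providers and takes part of it back if they serve too few outside calls. Each provider divides its cash among several regions and charges one fee in all of them.

A main conclusion of [1] is that the government can use this instrument to avoid monopolization. The evidence consists of informal observations and a study of two providers in two regions. There, the fees are found in closed form for equal populations, and computations suggest that unequal populations change them very little.

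This leaves open how much competition a given budget can buy. It also leaves open whether a better penalty function would buy more, and whether the distribution of customers matters when there are many regions. We settle the worst case of these questions for square-root utility and full coverage. The worst markets have one large city and many small villages. In those markets no penalty function improves on plain grants, apart from a vanishing error.

Sections II and III review earlier work and list our results. Sections IV and V describe the market and its equilibria. Section VI states the lower bound and the policy that attains it, Section VII evaluates the formulas, and Section VIII concludes. The main proofs are in the appendices.

## II. Related Work

The subsidy model originates in [2] and was developed in [1] and its journal version [3]. Later work examined free riding among subsidized providers [4]. Other regulatory instruments have been studied in different models, including control of spectrum holdings and outside options [5] and auction rules that favor competition [6]. We know of no earlier bound on the market concentration attainable in the game of [1].

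Competition over several regions with proportional shares is a lottery Blotto game. When two players with fixed budgets value the regions alike, they spread their budgets in proportion to the values, and their shares do not depend on how value is distributed [7], [8]. More general resource-splitting games are treated in [9]. In these games the prize in each region is given. Here it depends on a fee that the provider chooses, and that fee also affects the provider's share in every region. Valletti, Hoernig and Barros [10] studied how uniform prices and coverage requirements link regions in a different model of entry. Our construction uses the same link.

Several of our tools are standard. We describe each player as a function of the equilibrium aggregates, following the share-function method of Cornes and Hartley [11]. For existence we use Rosen's theorem [12] and perturb the denominators as in [13]. Elementary facts on majorization can be found in [14].

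## III. Contributions

All results concern the market of Section IV, with square-root utility and full coverage.

The first is a lower bound on concentration (Theorem 1). It covers every payment rule bounded by the budget, even one tailored to the market, and it covers mixed equilibria.

The second is a matching upper bound for pure equilibria under unconditional grants (Theorem 2). It holds for all numbers of providers and regions and for all populations. The two bounds agree for every concentration ratio at once.

The third gives sharp bounds on the shares of two providers under grants (Theorem 3). For a given ratio of investments, the equal-population case of [1] is the most favorable one for the small provider.

To show that these statements are not vacuous, we also prove that the providers have a pure equilibrium under grants and under the linear rewards of [1].

## IV. A Subsidized Market with Unequal Providers

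There are $J\ge2$ providers and $K\ge2$ regions. Region $k$ has $n_k>0$ customers, and $I=\sum_k n_k$. Each customer makes $\beta>0$ calls at home and $\alpha>0$ calls elsewhere. As in [1, Sec. VI], bandwidth is implicit, signal quality equals investment, and a call of quality $s$ has utility $\gamma\sqrt s$ with $\gamma>0$. We retain the initial cash of the general model in [1, Sec. IV].

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $E_j$ | Initial cash, with $E_1\ge\dots\ge E_J\ge0$ and $E_1>0$ |
| $\xi,\ \xi_j$ | Subsidy budget ($\xi>0$), and the part advanced to provider $j$ |
| $C_j=E_j+\xi_j$ | Cash available to provider $j$ |
| $s_{jk},\ S_j$ | Its investment in region $k$, and in total |
| $f_j$ | Its fee |
| $T_j$ | The payment it finally keeps |
| $P_{jk},\ \sigma_j$ | Its share of subscribers in region $k$, and overall |

### A. Customers' Problem

The net utility of provider $j$'s offer in region $k$, and the probability that a customer there takes it, are
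$$U_{jk}=\beta\gamma\sqrt{s_{jk}}-f_j,\qquad P_{jk}=\frac{U_{jk}}{\sum_i U_{ik}}. \tag{1}$$
In [1], every provider operates in every region, and negative utilities are not discussed. With negative utilities, (1) need not define probabilities. We therefore impose the *full coverage* constraint
$$U_{jk}\ge0\quad\text{for all } j,k. \tag{2}$$
Whenever the denominator of a share vanishes, the providers split equally. The market share of provider $j$ is $\sigma_j=\sum_k n_kP_{jk}/I$.

### B. Provider $j$'s Problem

Provider $j$ chooses $f_j\ge0$ and $s_{jk}\ge 0$ to maximize
$$f_j\sum_k n_kP_{jk}+T_j-S_j, \tag{3}$$
subject to (2) and $S_j=\sum_k s_{jk}\le C_j$. The number of outside calls that it serves is
$$\mathcal{OC}_j=\sum_k\Big(\sum_{l\ne k}\frac{\alpha n_ln_k}{I-n_l}\Big)\frac{\sqrt{s_{jk}}}{\sum_i\sqrt{s_{ik}}}\in[0,\alpha I].$$

### C. Government's Problem

A *policy* consists of advances $\xi_j\ge0$ with $\sum_j\xi_j\le\xi$, together with payments $T_j\in[0,\xi]$. The payments may be arbitrary measurable functions of all investments and fees.

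This includes $T_j=(1-p(\mathcal{OC}_j))\xi_j$ for every penalty function $p$ with values in $[0,1]$. It also includes the linear reward $T_j=\xi\,\mathcal{OC}_j/(\alpha I)$ analyzed in [1]. A policy with $T_j\equiv\xi_j$ is called a *grant policy*.

We study the government's goal of limiting concentration, rather than the welfare objective of [1]. Let $\mathrm{CR}_m(\sigma)$ be the sum of the $m$ largest entries of a share vector $\sigma$.

**Definition 1.** A share vector $\sigma$ is *majorized* by $\sigma'$, written $\sigma\prec\sigma'$, if $\mathrm{CR}_m(\sigma)\le \mathrm{CR}_m(\sigma')$ for all $m$.

In that case every symmetric convex index, such as the Herfindahl index $\sum_j\sigma_j^2$, is no larger at $\sigma$ than at $\sigma'$ [14].

## V. Providers' Equilibrium

The government announces its policy, and the providers then move simultaneously.

**Definition 2.** A *pure equilibrium* is a feasible choice of investments and fees at which no provider can raise (3) by changing only its own choice. In a *mixed equilibrium* the providers randomize independently, and payoffs and shares are expectations.

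**Proposition 1.** In the market of Section IV, suppose that at least two $C_j$ are positive. Suppose also that each $T_j$ is a continuous, concave, nondecreasing function of $\mathcal{OC}_j$. Then a pure equilibrium exists.

*Proof.* See Appendix A. $\Box$

The proposition covers grants and the linear reward of [1], with or without a cap.

## VI. Optimal Policies against Monopolization

### A. Benchmark Shares

For $0\le t<1$, let
$$h(t)=\frac{t(2-t)}{1-t},\qquad g(t)=t\,h(t)=t^2+\frac{t^2}{1-t}.$$
The function $g$ is convex and increases from $0$ to $\infty$. If a cash vector $C$ has at least two positive entries, there is thus a unique $A>0$ for which the numbers
$$\pi_j(C)=g^{-1}(C_j/A) \tag{4}$$
sum to one. If $C$ has one positive entry, let $\pi(C)$ give the whole market to that provider.

The *water-filling grants* raise the poorest providers to a common level $\ell$. They and their benchmark shares are defined by
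$$C_j^*=\max(E_j,\ell),\qquad \sum_j(C_j^*-E_j)=\xi,\qquad \sigma^*=\pi(C^*).$$

### B. A Lower Bound for Every Policy

**Theorem 1.** Fix $J$, $E_1,\dots,E_J$, $\xi$, $\beta$, $\gamma$ and $\varepsilon>0$. For all sufficiently large $K$, the market of Section IV with populations
$$n_1=K^2,\qquad n_2=\dots=n_K=1$$
has the following property. For every $\alpha$, every policy, and every pure or mixed equilibrium,
$$\mathrm{CR}_m(\sigma)\ge \mathrm{CR}_m(\sigma^*)-\varepsilon\quad\text{for all }m.$$
Moreover, $\sigma_j\ge\sigma_j^*-\varepsilon$ for every provider with $E_j\ge\ell$.

*Proof.* See Appendix B. $\Box$

### C. A Policy That Attains the Bound

**Theorem 2.** Consider the market of Section IV with any $K$ and any populations, under a grant policy with at least two positive $C_j$. Every pure equilibrium satisfies
$$\sigma\prec\pi(C).$$
In particular, the water-filling grants guarantee $\sigma\prec\sigma^*$.

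*Proof.* See Appendix C. $\Box$

Thus $\mathrm{CR}_m(\sigma^*)$ is exactly the best concentration ratio that can be guaranteed in pure equilibrium across all populations. One policy attains it for every $m$.

**Corollary 1.** In the market of Section IV, let $L\ge1$ incumbents each have cash $E>0$, and let $M\ge1$ entrants have none. Let $0<\tau\le M/(L+M)$. The smallest budget that secures the entrants a combined share of at least $\tau$ in pure equilibrium, for all $K$ and all populations, is
$$\xi(\tau)=E\,\frac{M\,g(\tau/M)}{g((1-\tau)/L)}. \tag{5}$$

*Proof.* With this budget, $\sigma^*$ gives $(1-\tau)/L$ to each incumbent and $\tau/M$ to each entrant. Proposition 1 and Theorem 2 with $m=L$ show that the budget suffices. The right side of (5) is continuous and strictly increasing in $\tau$, and tends to $0$ with $\tau$. A smaller budget therefore gives the incumbents more than $1-\tau$ in $\sigma^*$, and the last part of Theorem 1 applies. $\Box$

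### D. Two Providers

**Theorem 3.** Consider the market of Section IV with $J=2$, any $K$ and any populations, under a grant policy with $C_1,C_2>0$. In a pure equilibrium, label the providers so that $S_2\le S_1$, and put $\tau=\sigma_2$. Then
$$\left(\frac{h(\tau)}{h(1-\tau)}\right)^2\le\frac{S_2}{S_1}\le\frac{g(\tau)}{g(1-\tau)}. \tag{6}$$
The left inequality is an equality when all populations are equal. If the other parameters are fixed and $I$ is large enough, then $S_j=C_j$ for both providers.

*Proof.* See Appendix D. $\Box$

### E. Observations and Discussion

**Observation 1:** *Neither the penalty function nor the ratio $\alpha/\beta$ improves the worst case.*

In the markets of Theorem 1, fee revenue grows with $K$, while payments are at most $\xi$. The subsidy then matters only through the cash that it makes available. This limits Observation 6 of [1], which expects a high ratio $\alpha/\beta$ to prevent monopolization. Penalties may still be useful in particular markets or for other goals.

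**Observation 2:** *The policy that is optimal in the worst case needs little information.*

The water-filling grants depend only on the initial cash and the budget. They require no population data and no call counts.

## VII. Numerical Results

Table II evaluates the formulas for one incumbent with cash $E$ and one entrant with none. The second column is the grant needed in a large market with equal populations, from Theorem 3. The third is the budget (5).

**Table II. Subsidy $\xi/E$ needed for an entrant share $\tau$**

| $\tau$ | Equal populations | Worst case | Ratio |
|---|---|---|---|
| 0.01 | $4.04\times10^{-8}$ | $2.03\times10^{-6}$ | 50.2 |
| 0.10 | $4.55\times10^{-4}$ | $2.37\times10^{-3}$ | 5.21 |
| 0.25 | 0.0242 | 0.0519 | 2.14 |
| 0.40 | 0.258 | 0.339 | 1.31 |
| 0.50 | 1 | 1 | 1 |

As $\tau\to0$, the two costs behave like $4\tau^4$ and $2\tau^3$. Their ratio is $(1-\tau^2)/(\tau(2-\tau))$, so extrapolating from equal populations can understate the cost by an unbounded factor. Even in the worst case, about 5% of the incumbent's cash secures a quarter of the subscribers. Guaranteeing half of them requires matching that cash in full.

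## VIII. Conclusion

For square-root utility and full coverage, we have found the exact worst-case limit on reducing concentration through the subsidies of [1]. Markets with one city and many villages force this limit on every policy. Water-filling grants attain it in every pure equilibrium of every market.

Both assumptions are used in the proofs. We have not determined the limit for other utility functions, or when a provider may stop selling subscriptions in some regions.

## Appendix A: Proof of Proposition 1

In all appendices, fees and utilities are measured in units of $\beta\gamma$. We write
$$v_{jk}=f_j+U_{jk}=\sqrt{s_{jk}},\qquad X_k=\sum_jU_{jk}.$$
Fee revenue then carries a factor $\beta\gamma$. Except in Appendix B, we absorb this factor into the $n_k$ in the revenue term. This does not change the shares.

Rosen's theorem [12] gives a pure equilibrium when the strategy sets are nonempty, compact and convex, and each payoff is continuous in the profile and concave in the player's own strategy. Add $\theta>0$ to the denominators of the subscriber and outside-call shares. Use the variables $\omega=f^2$ and $s_k$, dropping the index $j$. The strategy set is then the polytope $0\le\omega\le s_k$, $\sum_ks_k\le C_j$.

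Both $f=\sqrt\omega$ and $y_k=fU_k=\sqrt{\omega s_k}-\omega$ are concave. For fixed $Y>0$,
$$\frac{fU_k}{U_k+Y}=\Big(\frac1f+\frac Y{y_k}\Big)^{-1},$$
with value zero when $y_k=0$. The right side is a weighted harmonic mean up to scale, so it is concave and nondecreasing in $(f,y_k)$. Revenue is therefore concave. So are $\mathcal{OC}_j$ and $T_j$, and the perturbed game has an equilibrium. Take a convergent sequence of these equilibria as $\theta\to0$.

Suppose that $X_k\to0$ for some $k$. Along a subsequence, some provider $j$ with $C_j>0$ has $P_{jk}\le1/2$. There are two cases.

- If $f_j\to f>0$, cut the fee by a small fixed $t$ and keep the investments. No share falls, and $P_{jk}\to1$. The gain is at least $(f-t)n_k/2-t\sum_ln_l-o(1)$, which is positive.
- If $f_j\to0$, revenue tends to zero. Use $s'_l=(1-t)s_l+tC_j/K$ and $f'=\frac12\sqrt{tC_j/K}$. Revenue becomes at least $f'n_k-o(1)$, and cost rises by at most $tC_j$. At least a fraction $1-t$ of the outside calls is kept, so concavity shows that $T_j$ falls by at most $t\xi$. For small $t$, the gain of order $\sqrt t$ dominates.

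Both cases are impossible, so all denominators are positive at the limit. The equilibrium inequalities therefore pass to the limit for every deviation with all $U_k>0$.

For $C_j>0$, approximate any other deviation $(f,s)$ by the fee $(1-t)f$ and the investments $(1-t)s_k+tC_j/K$. These have all $U_k>0$. As $t\to0$, each share either converges to its value at $(f,s)$ or equals one. Hence $(f,s)$ is not profitable either, and the limit is an equilibrium. $\Box$

## Appendix B: Proof of Theorem 1

Suppose the theorem fails along a sequence $K\to\infty$ of policies and equilibria, with cash vectors $C^K$. Let $x_j^K=U_{j1}$, which may be random. Pass to a subsequence on which $C^K\to C$ and the $x^K_j$ converge in law to independent variables $x_j\in[0,\sqrt{C_j}]$. We show that the shares converge to $\pi(C)$, and then compare $\pi(C)$ with $\sigma^*$.

### 1) Reduction to the city

Put $\varphi=\sqrt K f_j$ and $\rho_j^K(x)=\sqrt{(C^K_j-x^2)_+}$. Define $\rho_j$ in the same way from $C_j$, so that $\rho_j^K\to\rho_j$ uniformly. By (2),
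$$S_j\ge(K-1)f_j^2+(f_j+x^K_j)^2\ge\varphi^2+(x^K_j)^2 .$$
Hence $\varphi\le\rho^K_j(x^K_j)$. After division by $\beta\gamma K^{3/2}$, the payoff (3) equals $\varphi P_{j1}+o(1)$, uniformly over policies and actions.

Conversely, let $0<y\le\sqrt{C_j^K}$ and $\kappa^2=1/(1+K^{-1/2})$. Choose $\varphi=\kappa\rho^K_j(y)$, $U_{j1}=\kappa y$, and $U_{jk}=0$ for $k\ge2$. This costs
$$\kappa^2\big(C_j^K+2y\rho_j^K(y)/\sqrt K\big)\le C_j^K,$$
so it is feasible. Its city share is at least $\kappa y/(y+Y_j^K)$, where $Y_j^K=\sum_{i\ne j}x_i^K$. Therefore
$$\mathbb E\big[\rho_j^K(x_j^K)P_{j1}\big]\ge\mathbb E\Big[\rho^K_j(y)\frac{y}{y+Y_j^K}\Big]-o(1). \tag{7}$$
This holds uniformly over all such $y$, including random $y$ independent of the rivals' actions. Also, $\sigma_j=\mathbb E P_{j1}+O(1/K)$.

### 2) The limiting shares

If only $C_1$ is positive, then $Y_1^K\to0$ uniformly. Using arbitrarily small constants $y$ in (7) gives $\sigma_1\to1$, as required. Now assume that at least two $C_j$ are positive, and put $X=\sum_jx_j$.

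Suppose that $\Pr(X=0)=q>0$. For small $t>0$, the event $\Omega_K=\{\sum_ix_i^K<t^2\}$ has $\liminf\Pr(\Omega_K)\ge q$. Along a subsequence, some $j$ with $C_j>0$ satisfies $\mathbb E[P_{j1}\mathbf 1_{\Omega_K}]\le\Pr(\Omega_K)/2$.

Take $y=\max(x_j^K,t)$. On $\Omega_K$, the ratio $y/(y+Y_j^K)$ is at least $1/(1+t)$. Outside $\Omega_K$, it is at least $P_{j1}$. The right side of (7) thus exceeds the left by at least
$$q\Big(\frac{\rho_j(t)}{1+t}-\frac{\sqrt{C_j}}2\Big)-\big(\sqrt{C_j}-\rho_j(t)\big)-o(1).$$
For small $t$, this has a positive limit for every $j$ with $C_j>0$, a contradiction. Hence $X>0$ almost surely, and $\sigma_j\to\mathbb E[x_j/X]$.

For $C_j>0$, let $Y_j=X-x_j$, $\Pi_j(0)=0$, and
$$\Pi_j(y)=\rho_j(y)\,\mathbb E\frac{y}{y+Y_j}\qquad(y>0).$$
The limit of (7) gives $\mathbb E\,\Pi_j(x_j)\ge\Pi_j(y)$ for all $0<y<\sqrt{C_j}$. The function $\Pi_j$ vanishes at both ends of this interval. Inside it, both factors are positive and concave, and $\log\rho_j$ is strictly concave. So $\Pi_j$ is strictly log-concave, and $x_j$ almost surely equals its unique maximizer.

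All $x_j$ are therefore constants. For $C_j>0$, the first-order condition is
$$\frac{x_j}{C_j-x_j^2}=\frac1{x_j}-\frac1X,\qquad\text{that is,}\qquad C_j=X^2g(x_j/X).$$
The last identity also holds when $C_j=0$. Hence $\sigma\to\pi(C)$.

### 3) Comparison with water-filling

We have $C_j\ge E_j$ for all $j$, and $\sum_jC_j\le\sum_jC_j^*$. We claim that $\sigma^*\prec\pi(C)$, and that $\pi_j(C)\ge\sigma_j^*$ whenever $E_j\ge\ell$. This is immediate if only $C_1$ is positive.

Otherwise, let $A$ and $A^*$ be the constants in (4) for $C$ and $C^*$. The function $b(t)=g^{-1}(t/A^*)$ is increasing and concave, so
$$b(C_j)-b(C_j^*)\le b'(C_j^*)(C_j-C_j^*)\le b'(\ell)(C_j-C_j^*).$$
The second inequality holds because either $C_j^*=\ell$ or $C_j\ge C_j^*>\ell$. Summing gives $\sum_jb(C_j)\le1$, so $A\le A^*$.

It follows that $\pi_j(C)\ge\sigma_j^*$ for the $m_0\ge0$ providers with $E_j\ge\ell$. These providers have the largest entries of $\sigma^*$, and the remaining entries are equal. Thus $\mathrm{CR}_m(\pi(C))\ge\mathrm{CR}_m(\sigma^*)$ for $m\le m_0$, and the two sides agree at $m=J$. Between $m_0$ and $J$, the left side is concave in $m$ and the right side is linear. This proves the claim, which contradicts the choice of the sequence. $\Box$

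## Appendix C: Proof of Theorem 2

Fix a pure equilibrium. We place the providers on a one-parameter curve and show that investment divided by $g(\text{share})$ is nondecreasing along it. Grants are constants, so we omit them from payoffs.

### 1) First-order conditions

If $C_j>0$, then $X_k-U_{jk}>0$ in every region $k$. Otherwise provider $j$ has a profitable deviation:

- If $f_j=0$, setting $f_j$ and all $U_{jl}$ equal to a small $t$ earns at least $tn_k-4Kt^2>0$.
- If $f_j>0$ and $U_{jk}>0$, halving $U_{jk}$ saves money and keeps the whole region.
- If $f_j>0$ and $U_{jk}=0$, an arbitrarily small fee cut raises $P_{jk}$ from $1/J$ to $1$.

So $X_k>0$ for all $k$, and providers without cash have no subscribers. We discard them and let $J$ count the others. Each remaining payoff is smooth in the provider's own variables $(f_j,U_{j1},\dots,U_{jK})$. A provider with $f_j=0$ invests nothing, and we call it *idle*.

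Put $c_k=n_k/X_k$. The constraints are convex and have a strictly feasible point, so the Karush–Kuhn–Tucker conditions are necessary. For a provider that is not idle, they read
$$I\sigma_j=\lambda_j\sum_kv_{jk},\qquad f_jc_k(1-P_{jk})\le\lambda_jv_{jk}, \tag{8}$$
with equality on the right if $U_{jk}>0$. Here $\lambda_j\ge2$, and $\lambda_j=2$ if $S_j<C_j$.

Set $a_j=f_j/\lambda_j$. The second condition gives
$$P_{jk}=\frac{a_j(c_k-\lambda_j)_+}{a_jc_k+X_k}. \tag{9}$$
The first can be written as $\sum_k(c_k-\lambda_j)X_kP_{jk}=K\lambda_jf_j$. Hence $(a_j,\lambda_j)$ solves
$$\sum_k\frac{X_k(c_k-\lambda)_+^2}{X_k+ac_k}=K\lambda^2. \tag{10}$$
For each $a\ge0$, this equation has a unique positive root $\lambda(a)$. The root is continuous and strictly decreasing in $a$.

**Lemma 1.** No provider is idle. Moreover, $\lambda(0)=\lambda_0:=\sum_kc_k^2/(2\sum_kc_k)$, and
$$\lambda_0<\min_kc_k,\qquad\sum_j\Big(1-\frac{\lambda_j}{\lambda_0}\Big)<1. \tag{11}$$

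*Proof.* Let region $k_0$ minimize $c_k$, and let $\mathcal A$ be the set of providers with $P_{jk_0}>0$. For $j\in\mathcal A$ we have $\lambda_j<c_k$ for all $k$. Then (9) and (10) give
$$\sum_kc_k^2-2\lambda_j\sum_kc_k=\sum_kc_k(c_k-\lambda_j)P_{jk}<\sum_kc_k^2P_{jk}.$$
Divide by $\sum_kc_k^2$ and sum over $\mathcal A$. Together with (9), this yields
$$\sum_{j\in\mathcal A}\Big(1-\frac{\lambda_j}{\lambda_0}\Big)<1=\sum_{j\in\mathcal A}P_{jk_0}<\sum_{j\in\mathcal A}\Big(1-\frac{\lambda_j}{c_{k_0}}\Big).$$
Hence $\lambda_0<c_{k_0}$, and so $\lambda_0$ solves (10) at $a=0$. Every provider that is not idle therefore has $2\le\lambda_j<\lambda_0$ and belongs to $\mathcal A$.

An idle provider could choose $f=t\lambda_0$ and $U_k=t(c_k-\lambda_0)$. Its profit would be
$$t^2(\lambda_0/2-1)\sum_kc_k^2+O(t^3),$$
which is positive for small $t$. So no provider is idle. $\Box$

### 2) A curve of providers

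Keep all $c_k$ and $X_k$ fixed, and write $\langle z\rangle=\sum_kn_kz_k/I$. For every $a>0$, put $\lambda=\lambda(a)$ and $f=a\lambda$, and define
$$P_k=\frac{ac_k-f}{ac_k+X_k},\qquad w_k=\frac f{ac_k+X_k},\qquad v_k=f+X_kP_k=ac_k(1-P_k),$$
$$S=\sum_kv_k^2,\qquad\sigma=\langle P\rangle,\qquad\eta=\frac{\langle P^2\rangle}{2\sigma}.$$
At $a=a_j$, the numbers $S$ and $\sigma$ are the investment and share of provider $j$. Lemma 1 gives $0<P_k<1$, so $\sigma/2\le\eta<1/2$.

Equation (10) says that $I\sigma=\lambda\sum_kv_k=f\sum_kc_k(1-P_k)$. Since $1-P_k\ge X_k/(ac_k+X_k)$, it follows that
$$\langle w\rangle\le\sigma. \tag{12}$$
The same identity gives
$$S=f\sum_kv_k+\sum_kX_kP_kv_k=aI\langle 2P-P^2\rangle=2aI\sigma(1-\eta). \tag{13}$$

A dot denotes differentiation with respect to $\log a$. Let $\Phi$ be the left side of (10) minus its right side. On the curve,
$$a\,\partial_a\Phi=-I\langle P^2\rangle/a,\qquad\lambda\,\partial_\lambda\Phi=-2I\sigma/a,$$
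where the second formula uses (10) to replace $K\lambda^2$. Therefore
$$\dot\lambda=-\eta\lambda,\qquad\dot f=(1-\eta)f,\qquad\dot P_k=P_k(1-P_k)-w_k(P_k-\eta). \tag{14}$$
The fee increases with $a$, and so does $P_k=a(c_k-\lambda)/(ac_k+X_k)$. Hence $S$ and $\sigma$ are strictly increasing.

**Lemma 2.** We have $\dot\eta\le\eta(1-2\eta)$. The function $r(a)=1/\lambda(a)$ is concave on $[0,\infty)$, and $1-\lambda/\lambda_0\ge\eta$.

*Proof.* By (14),
$$\dot\eta=\frac{\langle(P-\eta)\dot P\rangle}\sigma\le\frac{\langle P(1-P)(P-\eta)\rangle}\sigma.$$
Under the probability weights $n_kP_k/(I\sigma)$, the mean of $P$ is $2\eta$. Jensen's inequality for the concave function $p\mapsto(1-p)(p-\eta)$ gives the first claim.

Next, $r'(a)=\eta/(a\lambda)$. The derivative of $\log r'$ with respect to $\log a$ is $\dot\eta/\eta-1+\eta\le-\eta<0$, so $r$ is concave. Consequently $r(a)-r(0)\ge ar'(a)=\eta\,r(a)$, which is the last claim. $\Box$

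### 3) A curve of regions

Put $\zeta_k=X_k/c_k$. The identity $\sum_jP_{jk}=1$ becomes $1/c_k=F(\zeta_k)$, where
$$F=\frac HG,\qquad H(\zeta)=\sum_j\frac{a_j}{a_j+\zeta}-1,\qquad G(\zeta)=\sum_j\frac{f_j}{a_j+\zeta}.$$

**Lemma 3.** The function $F$ is convex and decreasing on $[0,\infty)$, and $F(0)<1/\lambda_0$.

*Proof.* Suppose the $a_j$ take $d$ distinct values. After clearing denominators, $H$ becomes a polynomial of degree $d$ with leading coefficient $-1$. Likewise, $G$ becomes one of degree $d-1$ with leading coefficient $\sum_jf_j$.

Between consecutive poles, $G$ falls from $+\infty$ to $-\infty$ with $G'<0$. Its zeros are therefore $d-1$ simple negative numbers $-z_i$, and
$$F(\zeta)=\text{const}-\frac\zeta{\sum_jf_j}+\sum_{i=1}^{d-1}\frac{R_i}{\zeta+z_i},\qquad R_i=\frac{H(-z_i)}{G'(-z_i)}.$$
For $z=z_i$ we have $G(-z)=0$. Using $a_j=f_jr(a_j)$, then the concavity of $r$, and then (11), we obtain
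$$
\begin{aligned}
H(-z)&=H(-z)-r(z)G(-z)=\sum_jf_j\frac{r(a_j)-r(z)}{a_j-z}-1\\
&\le\sum_jf_j\frac{r(a_j)-r(0)}{a_j}-1=\sum_j\Big(1-\frac{\lambda_j}{\lambda_0}\Big)-1<0.
\end{aligned}
$$
Thus every $R_i$ is positive, and $F$ is convex and decreasing. Finally, (11) gives $F(0)=(J-1)/\sum_j\lambda_j<1/\lambda_0$. $\Box$

**Lemma 4.** For every $a>0$, we have $\dot\sigma\le\sigma(1-\eta-\sigma/2)$.

*Proof.* Write $P_k-\sigma/2=D(\zeta_k)/(a+\zeta_k)$, where
$$D(\zeta)=a-fF(\zeta)-\tfrac\sigma2(a+\zeta).$$
By Lemma 3, $D$ is concave. By Lemmas 2 and 3, $D(0)>a(1-\lambda/\lambda_0-\sigma/2)\ge0$. So the regions with $P_k\ge\sigma/2$ have smaller $\zeta_k$ than all other regions.

The weights $w_k=fF(\zeta_k)/(a+\zeta_k)$ are positive and decrease with $\zeta_k$. Let $\bar w$ be the smallest weight among the regions with $P_k\ge\sigma/2$. Then $(w_k-\bar w)(P_k-\sigma/2)\ge0$ for every $k$, and so
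$$\langle w(P-\sigma/2)\rangle\ge\bar w\,\sigma/2\ge0.$$
Now (14), (12) and $\eta\ge\sigma/2$ give
$$\dot\sigma=\sigma(1-2\eta)-\langle w(P-\sigma/2)\rangle+(\eta-\sigma/2)\langle w\rangle\le\sigma(1-\eta-\sigma/2).\qquad\Box$$

### 4) Monotonicity and majorization

By (13),
$$\frac S{g(\sigma)}=\frac{2Ia(1-\eta)(1-\sigma)}{\sigma(2-\sigma)}.$$
Apply Lemmas 2 and 4, and use $1-\eta-\sigma/2\le1-\sigma$. This gives
$$
\begin{aligned}
\frac{d\log(S/g(\sigma))}{d\log a}
&=1-\frac{\dot\eta}{1-\eta}-\frac{\dot\sigma}\sigma\Big(1+\frac\sigma{(1-\sigma)(2-\sigma)}\Big)\\
&\ge1-\frac{\eta(1-2\eta)}{1-\eta}-\Big(1-\eta-\frac\sigma2\Big)-\frac\sigma{2-\sigma}\\
&=\frac{\eta^2}{1-\eta}-\frac{(\sigma/2)^2}{1-\sigma/2}\ \ge\ 0.
\end{aligned}\tag{15}
$$

Relabel the providers in decreasing order of $a_j$, breaking ties by decreasing $C_j$. Then both $\sigma_j$ and $S_j/g(\sigma_j)$ are nonincreasing in $j$. A provider with $S_j<C_j$ has the smallest possible multiplier, $\lambda_j=2$, and hence the largest $a_j$. All providers with that value of $a_j$ have the same share. It follows that $C_j/g(\sigma_j)$ is also nonincreasing in $j$.

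By (4), so is $g(\pi_j(C))/g(\sigma_j)$. The differences $\pi_j(C)-\sigma_j$ are therefore first nonnegative and then nonpositive. They sum to zero, so all their initial partial sums are nonnegative. Hence, for every $m$,
$$\sum_{j\le m}\sigma_j\le\sum_{j\le m}\pi_j(C)\le\mathrm{CR}_m(\pi(C)).\qquad\Box$$

## Appendix D: Proof of Theorem 3

We use the notation of Appendix C. Since $S_2\le S_1$, we have $a_2\le a_1$. The right inequality in (6) then follows from (15).

For the left inequality, put $p_k=P_{2k}$. Eliminating $1/c_k$ from the two equations (9) gives
$$\frac{p_k}{1-p_k}=\frac{a_2f_1+f_2\zeta_k}{a_1f_2+f_1\zeta_k}.$$
By (14), the derivative of $\log(f^2/a)$ with respect to $\log a$ is $1-2\eta>0$. Hence $a_1f_2^2\le a_2f_1^2$, and $p_k$ is nonincreasing in $\zeta_k$. So are $c_k/n_k=F(\zeta_k)/\zeta_k$ and $c_k^2/n_k=1/\zeta_k$. Two nonincreasing functions of the same variable have nonnegative covariance under $\langle\cdot\rangle$. Therefore
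$$p':=\frac{\sum_kc_kp_k}{\sum_kc_k}\ge\tau,\qquad p'':=\frac{\sum_kc_k^2p_k}{\sum_kc_k^2}\ge\tau.$$

Recall that $I\sigma_j=f_j\sum_kc_k(1-P_{jk})$, and note that $\sum_kc_kv_{jk}=f_j\sum_kc_k+I\sigma_j$. These identities give
$$\sum_kc_kv_{2k}=I\tau\Big(1+\frac1{1-p'}\Big)\ge Ih(\tau),$$
$$a_1p''\sum_kc_k^2=\sum_kc_kv_{1k}=I(1-\tau)\Big(1+\frac1{p'}\Big)\le Ih(1-\tau).$$
The first line and the Cauchy–Schwarz inequality yield
$$S_2\sum_kc_k^2\ge I^2h(\tau)^2.$$
By (13), $S_1\le a_1I(1-\tau^2)=a_1I\tau\,h(1-\tau)$. The second line and $p''\ge\tau$ then yield
$$S_1\sum_kc_k^2\le I^2h(1-\tau)^2.$$
Dividing these two bounds proves the left inequality in (6).

The population $n_k=\zeta_k/F(\zeta_k)^2$ is strictly increasing in $\zeta_k$. Equal populations therefore make $\zeta_k$, $c_k$, $p_k$ and $v_{jk}$ independent of $k$. Every inequality in the two bounds is then an equality.

Finally, (8) gives $\lambda_j\ge I\sigma_j/\sqrt{KC_j}$, and Theorem 2 gives $\sigma_j\ge\min_i\pi_i(C)>0$. For large $I$ we thus have $\lambda_j>2$, which forces $S_j=C_j$. $\Box$
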